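# Quickest Detection of a Multi-Sensor Dynamic Anomaly With Unlabeled Samples: A Threshold at the Alphabet Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickest detection of a moving anomaly is considered for a network of $n$ sensors of $K$ known types, whose samples reach the fusion center without labels. All distributions have full support on an alphabet of size $q$, and the anomaly occupies an arbitrary set of $m$ sensors at each time. We ask how large the anomaly must be in order to hide completely. If $m<q$, then almost every network detects it with a delay logarithmic in the mean time $\gamma$ to false alarm. If $m\ge q$ and $K\ge q^2m$, then on a nonempty open set of networks every algorithm has worst-case delay at least $\gamma-1$, so the samples are useless. For fixed $m\ge q$ and types drawn independently from a positive density, this happens with probability tending to one exponentially fast in $K$. Below the threshold, with at least $m$ sensors of each type and $\gamma\to\infty$ taken first, the optimal delay of almost every network is of order $n^d\log\gamma$ for an integer $d$. For fixed $q$, the largest $d$ that occurs on an open set is shown to be of order $K^{m/(q-1)}$.

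## I. Introduction

Sensors with a small energy budget often send a coarsely quantized reading and omit their identity. Participants in social sensing may do the same for privacy. In both cases the fusion center learns only how often each symbol was reported. Meanwhile, an intruder or a jammer can disturb several sensors at once, and can switch to other sensors at the next time step.

Sun and Zou [1] studied this problem when one sensor is affected at a time. They proved that the optimal delay is asymptotically $\log\gamma/I$, where $I$ is a Kullback–Leibler (KL) divergence minimized over mixtures of anomaly locations. Here we let the anomaly affect $m$ sensors, and ask when $I$ is zero.

One might expect a larger anomaly to be easier to see. Two affected sensors can certainly hide by exchanging their distributions, but this requires an exact coincidence among the parameters. We show that a moving anomaly can hide without any coincidence, and that the smallest size at which it can do so is the alphabet size.

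### A. Contributions and Major Challenges

Throughout, the distributions are known and have full support on $q$ symbols.

Our first set of results locates the threshold. For $m<q$, an explicit linear independence condition, satisfied by almost every network, guarantees $I>0$. For every $m\ge q$ and $K\ge q^2m$, we construct an open set of networks with $I=0$. If the size of the anomaly may vary between $1$ and $m$, such an open set exists exactly when $\min\{m,K\}\ge q$. The difficulty is that the entire distribution of the data must be matched exactly, with nonnegative weights, under every small perturbation of the parameters. We use determinantal identities that first become available at size $q$.

Our second set of results describes the approach to the threshold. With at least $m$ sensors of each type, a positive $I$ is of order $n^{-d}$. For $m<q$, we prove that $d=O(K^{m/(q-1)})$ for almost every network, and that this order is attained on an open set. Here the difficulty is that the roughly $K^m$ post-change distributions depend on only $O(K)$ parameters, so they cannot be treated as vectors in general position.

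### B. Related Work

The closest works are [1], which treats unlabeled samples with $m=1$, and [2], which treats labeled samples with any $m$. Both establish the first-order optimality of a weighted mixture cumulative sum (CuSum) algorithm, and both express $I$ as the value of a convex program. Neither studies when this value vanishes. Lemma 1 below adapts their argument. A change affecting all the sensors of an anonymous network was treated in [3], and non-sequential detection without labels in [4], [5].

The effect of changing one fixed coordinate of a shuffled sample is also known. Han and Niles-Weed [6] bound the squared total variation distance by $O(1/n)$ for families of bounded $\chi^2$ diameter. Shvets [7] finds the coefficient of $1/n$ in smooth divergences for two types. That matching moments makes histogram distributions close is classical [8], [9], and Lemma 2 is a version of this principle. Our question is how many moments a moving anomaly can match, and when it can match all of them. To our knowledge, neither the threshold nor the order $K^{m/(q-1)}$ has appeared before.

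Several tools are borrowed. Determinants like (4) below give the multiview constraints of computer vision [10]. The matrix at the end of Appendix B is, up to sign, an N-matrix in the sense of Inada [11]. Appendix D combines the blanket decomposition of [12] with Hoeffding's variance calculation [13]. Appendix E uses a fixed-core counting argument familiar from weak saturation [14]. Appendix F uses the standard differentiation argument for generalized Wronskians [15].

## II. Problem Formulation

The network has $n_k\ge1$ sensors of type $k$, for $1\le k\le K$, and $n=\sum_kn_k\ge m$. The alphabet is $\{0,1,\dots,r\}$, where $r=q-1\ge1$. Let $\mathcal P$ be the set of strictly positive distributions on it. A sensor of type $k$ samples from $p_{1,k}\in\mathcal P$ while it is affected, and from $p_{0,k}\in\mathcal P$ otherwise. The known parameter is
$$\theta=(p_{0,k},p_{1,k})_{k\le K}\in\mathcal P^{2K}.$$
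We regard $\mathcal P^{2K}$ as an open subset of $\mathbb R^{2rK}$, with Lebesgue measure.

From an unknown time $\nu$ on, the anomaly affects $a_k[t]\le n_k$ sensors of type $k$ at time $t$. Write $|a|=\sum_ka_k$. The set $\mathcal A$ of admissible patterns is given by $|a|=m$ in the *fixed-size* model, and by $1\le|a|\le m$ in the *variable-size* model. Results hold for both models unless one is named. For $m=1$, both reduce to the dynamic model of [1].

The vector $X^n[t]$ lists the samples at time $t$ in an unknown order. Given the trajectory $\mathbf a=(a[t])_{t\ge\nu}$ and the sequence $\Omega$ of orderings, all samples are independent. Following [1], the worst-case average detection delay and run length of a stopping time $\tau$ are
$$\mathrm{WADD}(\tau)=\sup_{\nu,\mathbf a,\Omega}\operatorname{ess\,sup}\mathbb E^{\mathbf a,\nu}_\Omega\big[(\tau-\nu)^+\mid X^n[1],\dots,X^n[\nu-1]\big],\qquad \mathrm{WARL}(\tau)=\inf_\Omega\mathbb E^\infty_\Omega[\tau].$$
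Let $\mathrm{WADD}^*(\gamma)=\inf\{\mathrm{WADD}(\tau):\mathrm{WARL}(\tau)\ge\gamma\}$, for $\gamma>1$.

Let $N=(N_0,\dots,N_r)$ be the histogram of the samples at one time step. Denote its distribution by $P_a$ under pattern $a$, and by $P_0$ before the change. For a probability vector $\beta$ on $\mathcal A$, put $P_\beta=\sum_a\beta_aP_a$, and define
$$I=\min_\beta \mathrm{KL}(P_\beta\|P_0).$$
With $\beta^*$ a minimizer and $\ell=\log(P_{\beta^*}/P_0)$, the weighted mixture CuSum algorithm is
$$\tau^*=\inf\Big\{t:\max_{1\le j\le t}\sum_{i=j}^t\ell(N[i])\ge\log\gamma\Big\}.$$

**Lemma 1.** *If $I>0$, then $\mathrm{WARL}(\tau^*)\ge\gamma$, and as $\gamma\to\infty$,*
$$\mathrm{WADD}^*(\gamma)\sim\mathrm{WADD}(\tau^*)\sim\frac{\log\gamma}{I}.\tag{1}$$
*If $I=0$, then $\gamma-1\le\mathrm{WADD}^*(\gamma)\le\lceil\gamma\rceil-1$.*

Appendix A contains the proof. We call the anomaly *undetectable* if $I=0$.

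To study $I$, associate with each type the following functions of $u\in\mathbb R^r$:
$$L_k(u)=1+\sum_{x=1}^rp_{0,k}(x)u_x,\qquad M_k(u)=1+\sum_{x=1}^rp_{1,k}(x)u_x,\qquad y_k=\frac{M_k}{L_k}.$$
We identify an affine function with its row vector of coefficients in $\mathbb R^q$. Distributions are linearly independent exactly when their affine functions are.

Write $y^a=\prod_ky_k^{a_k}$, and $y^S=\prod_{k\in S}y_k$ for a set $S$ of types. By independence, $\mathbb E_a\prod_{x\ge1}(1+u_x)^{N_x}=F y^a$, where $F=\prod_kL_k^{n_k}$. Hence
$$(\mathbb E_\beta-\mathbb E_0)\prod_{x\ge1}(1+u_x)^{N_x}=F R_\beta,\qquad R_\beta=\sum_a\beta_ay^a-1.\tag{2}$$
In particular,
$$I=0\iff R_\beta\equiv0\text{ for some }\beta.\tag{3}$$

## III. The Detectability Threshold

### A. Universal Lower Bound on WADD

**Theorem 1.** *Let $m\ge q$. Assume $K\ge q^2m$ in the fixed-size model, or $K\ge q$ in the variable-size model. For every nonempty open set $O\subset\mathcal P$, there is a nonempty open subset of $O^{2K}$ on which $I=0$ for all $n_1,\dots,n_K$. On this subset, for every $\gamma>1$,*
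$$\mathrm{WADD}^*(\gamma)\ge\gamma-1.$$

The proof, in Appendix B, rests on the following observation. For each $u$, every vector $M_k-y_k(u)L_k\in\mathbb R^q$ is orthogonal to $(1,u)$. Thus, for any set $S$ of $q$ types,
$$\det\big(M_k-y_k(u)L_k\big)_{k\in S}=0.\tag{4}$$
This is a relation of degree $q$ among the $y_k$, and it holds for every $\theta$. We start from a special network in which a randomized anomaly can imitate a cyclic exchange of distributions. We then show that the relations (4) suffice to correct its weights after any small perturbation.

The hidden anomaly need not be weak. In the fixed-size construction, all pre-change distributions can be nearly uniform while all post-change distributions are nearly point masses.

### B. Weighted Mixture CuSum

**Theorem 2.** *Let $s=\min\{m,K\}<q$. Suppose that every collection of at most $s+1$ of the $2K$ distributions is linearly independent. Then $I>0$, and $\tau^*$ satisfies (1).*

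Appendix C contains the proof. The hypothesis holds for almost every $\theta$. By the Vandermonde determinant, it also holds for binomial distributions $\mathcal B(r,p)$ with $2K$ distinct values of $p$.

The two theorems together give the threshold.

**Theorem 3.**

1) *In the fixed-size model with $K\ge q^2m$, the set $\{\theta:I=0\}$ has measure zero if $m<q$, and nonempty interior if $m\ge q$.*

2) *In the variable-size model, it has measure zero if $\min\{m,K\}<q$, and nonempty interior otherwise.*

3) *Let the pairs $(p_{0,k},p_{1,k})$ be i.i.d., with a density that is positive on $O\times O$ for some nonempty open $O\subset\mathcal P$. If $m<q$, then $\Pr(I=0)=0$. If $m\ge q$, then $\Pr(I=0)\ge1-Ce^{-cK}$, where $c,C>0$ depend only on $m$, $q$ and the density.*

*Proof.* Only the last assertion is not immediate from Theorems 1 and 2. Form $\lfloor K/(q^2m)\rfloor$ disjoint blocks of $q^2m$ types. The blocks lie in the open set of Theorem 1 independently, each with the same positive probability. By (3), one such block is enough for $I=0$. ∎

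Both motion and the loss of labels are needed for this effect. A fixed pattern $a$ shifts the mean histogram by $\sum_ka_k(p_{1,k}-p_{0,k})$, which is nonzero for almost every $\theta$. With labels, and with $p_{1,k}\ne p_{0,k}$ for all $k$, no mixture equals the pre-change distribution. This is because products of independent nonconstant likelihood ratios over distinct sets of sensors are linearly independent.

The open set in Theorem 1 cannot be replaced by a set of full measure. If $p_{1,k}(1)>p_{0,k}(1)$ for all $k$, then every pattern increases the mean of $N_1$, and $I>0$ for every $m$.

## IV. Detection Delay Below the Threshold

In this section, $m<q$ and $n_k\ge m$ for all $k$. Then $\mathcal A$ and $R_\beta$ do not depend on $n_1,\dots,n_K$. Let $\operatorname{ord}f$ be the lowest degree in the Taylor series of $f$ at $u=0$, and define
$$d(\theta)=\sup_\beta\operatorname{ord}R_\beta\ \ge1.$$
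By (2), the anomaly can match all moments of the histogram of order less than $d(\theta)$.

**Lemma 2.** *We have $I>0$ if and only if $d(\theta)<\infty$. In that case there are $c,C>0$, depending only on $\theta$ and $m$, such that*
$$cn^{-d(\theta)}\le I\le Cn^{-d(\theta)}\qquad\text{for all }n_1,\dots,n_K\ge m.$$

Appendix D contains the proof. The anomaly controls about $K^m$ weights, and there are about $d^{\,q-1}$ moments of order less than $d$. The next two theorems show that this count predicts the correct order.

### A. Universal Lower Bound on WADD

**Theorem 4.** *There is $c_q>0$ such that, for every $K$ and $m<q$, the inequality $d(\theta)\ge c_qK^{m/(q-1)}$ holds on a nonempty open subset of $\mathcal P^{2K}$.*

### B. Weighted Mixture CuSum

**Theorem 5.** *There is $C_q<\infty$ such that, for every $K$ and $m<q$, the inequality $d(\theta)\le C_qK^{m/(q-1)}$ holds outside the zero set of a nonzero polynomial in $\theta$.*

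Theorem 5 is proved in Appendix E. Its main lemma is then used in Appendix F to prove Theorem 4.

**Theorem 6.** *Let $m<q$ and $n_k\ge m$ for all $k$. For almost every $\theta$,*
$$\lim_{\gamma\to\infty}\frac{\mathrm{WADD}^*(\gamma)}{\log\gamma}=\Theta\big(n^{d(\theta)}\big),$$
*with constants depending on $\theta$ and $m$, and $\tau^*$ attains this limit. The largest integer $d$ such that $d(\theta)\ge d$ on a nonempty open set lies between $c_qK^{m/(q-1)}$ and $C_qK^{m/(q-1)}$.*

*Proof.* The exceptional set of Theorem 5 has measure zero and empty interior. The claims therefore follow from Lemmas 1 and 2 and Theorems 4 and 5. ∎

With four symbols, for example, anomalies of sizes $1$, $2$ and $3$ can force exponents of order $K^{1/3}$, $K^{2/3}$ and $K$ on open sets of networks. An anomaly of size $4$ can be undetectable on an open set.

## V. Numerical Example

Take $q=m=2$ and four sensors of distinct types. Their probabilities of sending the symbol $1$ are $(0.6,0.4,0.7,0.3)$ when unaffected and $(0.8,0.2,0.1,0.9)$ when affected. These eight numbers are distinct. The table gives the exact distribution of $N_1$, multiplied by $10^4$.

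| Affected sensors | Weight | $0$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|---|
| 1, 2 | 4/20 | 336 | 2356 | 4616 | 2356 | 336 |
| 3, 4 | 8/20 | 216 | 2436 | 4696 | 2436 | 216 |
| 1, 3 | 1/20 | 756 | 3936 | 3956 | 1256 | 96 |
| 2, 4 | 1/20 | 96 | 1256 | 3956 | 3936 | 756 |
| 1, 4 | 3/20 | 36 | 576 | 2756 | 4616 | 2016 |
| 2, 3 | 3/20 | 2016 | 4616 | 2756 | 576 | 36 |
| none | | 504 | 2484 | 4024 | 2484 | 504 |

The weighted average of the first six rows equals the last row, so $I=0$. The six rows span $\mathbb R^5$ and all weights are positive, so $I=0$ for all nearby parameters as well. By Theorem 2, the same network detects a single moving anomaly with logarithmic delay.

## VI. Conclusion

For full-support distributions on $q$ symbols and sufficiently many types, $q$ is the smallest size at which a moving anomaly can hide from unlabeled samples on an open set of networks. Below this size, the largest delay exponent on an open set has order $K^{m/(q-1)}$. We have not determined the exponent of a typical random network below the threshold. The least number of types needed in the fixed-size model also remains open, and Section V shows that it can be smaller than $q^2m$.

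## Appendix A: Proof of Lemma 1

We use Lorden's theorem [16] for i.i.d. observations with post- to pre-change divergence $I\in(0,\infty)$. It states that a run length of at least $\gamma$ forces a worst-case delay of at least $(1-o(1))\log\gamma/I$, and that CuSum with threshold $\log\gamma$ has run length at least $\gamma$.

Draw the orderings uniformly and the patterns from $\beta^*$, independently over time. This gives an i.i.d. problem with divergence $I$. The run length of $\tau$ in this problem is an average over orderings, so it is at least $\mathrm{WARL}(\tau)$. Every finite history has positive probability under every ordering. Given a history, the conditional delay is an average over future patterns and orderings, so it is at most $\mathrm{WADD}(\tau)$.

For $I>0$, Lorden's theorem now gives the lower bound in (1). For $I=0$, the two regimes of the i.i.d. problem coincide, and taking $\nu=1$ gives $\mathrm{WADD}(\tau)\ge\mathrm{WARL}(\tau)-1$. The constant rule $\tau=\lceil\gamma\rceil$ gives the upper bound in this case.

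Finally, let $I>0$. The rule $\tau^*$ depends only on histograms, so $\mathrm{WARL}(\tau^*)\ge\gamma$. The derivative of $\mathrm{KL}(P_\beta\|P_0)$ at $\beta^*$ toward the pattern $a$ is $\mathbb E_a\ell-I$, and it is nonnegative. Along any trajectory, $\sum_{i=\nu}^t\ell(N[i])$ therefore has bounded independent increments of mean at least $I$. By optional stopping, it reaches $\log\gamma$ within $(\log\gamma+\max\ell)/I$ steps on average. The rule $\tau^*$ stops no later. ∎

## Appendix B: Proof of Theorem 1

We use an elementary perturbation fact. Suppose that a matrix $A_\theta$ is continuous in $\theta$, has full row rank at $\theta^0$, and satisfies $A_{\theta^0}c^0=b$. Then, near $\theta^0$,
$$c(\theta)=c^0+A_\theta^\top(A_\theta A_\theta^\top)^{-1}(b-A_\theta c^0)\tag{5}$$
is a continuous solution of $A_\theta c=b$ with $c(\theta^0)=c^0$.

Consider first the fixed-size model. By (3), unused types play no role, so assume $K=q^2m$. Arrange the types in $qm$ *cells* of $q$ types each. Call a set of types *transversal* if it meets each cell at most once.

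Introduce indeterminates $Y_k$. Let $\mathcal V_t$ be the span of the monomials $Y^T$ with $T$ transversal and $|T|=t$. Let $\mathcal J(\theta)\subset\mathcal V_0\oplus\dots\oplus\mathcal V_m$ be the span of the polynomials
$$Y^U\det(M_k-Y_kL_k)_{k\in S},\tag{6}$$
where $S$ and $U$ are disjoint, $S\cup U$ is transversal, $|S|=q$ and $|U|\le m-q$. By (4), every element of $\mathcal J(\theta)$ vanishes at $Y=y(u)$.

We now choose the reference network $\theta^0$. Take $q$ linearly independent distributions in a convex open subset of $O$, with affine functions $W_1,\dots,W_q$. Let $\Sigma$ be the relative interior of the convex hull of the $W_j$, and fix linearly independent $\Gamma_1,\dots,\Gamma_q\in\Sigma$. The number
$$\kappa=\min_{\|z\|=1}\max_j|\langle z,\Gamma_j\rangle|$$
is positive. Every proper subspace of $\mathbb R^q$ is at distance at least $\kappa$ from some $\Gamma_j$.

Fix $0<\delta<2^{-r}\kappa$, and divide the cells into $q$ *clusters* of $m$ cells each. For each cell $b$ in cluster $j$, choose $L_b\in\Sigma$ within distance $\delta$ of $\Gamma_j$. Make these choices so that any $q$ of the $L_b$ are linearly independent. Give the $i$th type of cell $b$ the functions
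$$L_{(b,i)}=L_b,\qquad M_{(b,i)}=W_i.\tag{7}$$

For $W=\sum_iw_iW_i$, write $[W]_b=\sum_iw_iY_{(b,i)}$. Then $W-[W]_bL_b$ is a linear combination of the rows $M_k-Y_kL_k$ belonging to cell $b$. If $W\in\Sigma$, all coefficients of $[W]_b$ are positive.

**Step 1.** We show that $\Phi^0-1\in\mathcal J(\theta^0)$ for some $\Phi^0\in\mathcal V_m$ whose coefficients are all strictly positive.

Take distinct cells $b_1,\dots,b_m$, with indices modulo $m$, and put $Z_i=[L_{b_{i+1}}]_{b_i}$. The $m\times q$ matrix $\Lambda$ with rows $L_{b_i}$ has rank $q$. Complete it to an invertible matrix $[\Lambda\ \Lambda']$. Let $Z=\operatorname{diag}(Z_i)$, and let $\Pi$ be the cyclic shift for which $(\Pi-Z)\Lambda$ has rows $L_{b_{i+1}}-Z_iL_{b_i}$. Then
$$\det\big((\Pi-Z)[\Lambda\ \Lambda']\big)=(-1)^m\Big(\prod_iZ_i-1\Big)\det[\Lambda\ \Lambda'].$$

Apply the Laplace expansion to the first $q$ columns on the left. Each term is the determinant of $q$ of the rows $L_{b_{i+1}}-Z_iL_{b_i}$, multiplied by a multi-affine polynomial in the other $m-q$ of the $Z_i$. By multilinearity, each term lies in $\mathcal J(\theta^0)$. Thus $\prod_iZ_i-1\in\mathcal J(\theta^0)$. Averaging over all choices of $b_1,\dots,b_m$ gives $\Phi^0$.

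**Step 2.** We show that the projection of $\mathcal J(\theta^0)$ to $\mathcal V_1\oplus\dots\oplus\mathcal V_{m-1}$ is onto.

Fix $1\le t\le m-1$, and let $s=\min\{t,r\}$. For a transversal set $A$ of size $s$, let $v(A)>0$ be the $s$-dimensional volume spanned by $(L_k)_{k\in A}$. For a transversal set $T$ of size $t$, let
$$w(T)=\max\{v(A):A\subset T,\ |A|=s\}.$$

Fix $T$, let $A=\{k_1,\dots,k_s\}$ attain the maximum, and put $U=T\setminus A$. Note that $|U|\le m-q$. Choose $j$ so that $\Gamma_j$ is at distance at least $\kappa$ from the span of $(L_k)_{k\in A}$. Since $\delta<\kappa$, the set $A$ does not meet cluster $j$. That cluster therefore has $q$ cells $b_1,\dots,b_q$ disjoint from $T$.

Put $E_{s+1}=\Gamma_j$. Choose orthonormal vectors $E_{s+2},\dots,E_q$ orthogonal to $\Gamma_j$ and to $(L_k)_{k\in A}$. Let $Q_T$ be $Y^U$ times the determinant with rows
$$Y_{k_i}L_{k_i}-[M_{k_i}]_{b_i}L_{b_i}\quad(i\le s),\qquad E_i-[E_i]_{b_i}L_{b_i}\quad(s<i\le q).$$
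For $i\le s$, row $i$ equals
$$\big(M_{k_i}-[M_{k_i}]_{b_i}L_{b_i}\big)-\big(M_{k_i}-Y_{k_i}L_{k_i}\big).$$
Different rows involve different cells, and none of these cells meets $U$. Hence $Q_T\in\mathcal J(\theta^0)$ by multilinearity.

The first $s$ rows have no constant term, so $Q_T$ has no term of degree less than $t$. Its part of degree $t$ is obtained by replacing the last $q-s$ rows with the $E_i$. By (7), each $[M_{k_i}]_{b_i}$ is a single indeterminate, so this part has at most $2^s$ monomials.

The coefficient of $Y^T$ has absolute value
$$v(A)\operatorname{dist}\big(\Gamma_j,\operatorname{span}(L_k)_{k\in A}\big)\ge\kappa\,w(T).$$
Every other monomial has the form $Y^{U\cup A'}$, where $|A'|=s$ and $A'$ meets cluster $j$. Its coefficient has absolute value at most
$$v(A')\operatorname{dist}\big(\Gamma_j,\operatorname{span}(L_k)_{k\in A'}\big)\le\delta\,w(U\cup A').$$

Since $2^r\delta<\kappa$, the degree-$t$ parts of the $Q_T$ form a strictly diagonally dominant matrix in the basis $\{w(T)Y^T\}$. They therefore span $\mathcal V_t$. The $Q_T$ have no lower-degree terms, so any target can be matched successively in degrees $1,\dots,m-1$.

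**Step 3.** Let $A_\theta$ map a vector of coefficients for the generators (6) to the components of their combination in degrees $1,\dots,m-1$. By Step 2, $A_{\theta^0}$ has full row rank. Apply (5) with $b=0$ and with $c^0$ representing $\Phi^0-1$. For all $\theta$ near $\theta^0$, we obtain
$$\Phi_\theta-\lambda_\theta\in\mathcal J(\theta),\qquad \Phi_\theta\in\mathcal V_m,\quad\lambda_\theta\in\mathbb R.$$
By continuity, $\lambda_\theta$ and all coefficients of $\Phi_\theta$ are positive near $\theta^0$. Moreover, $\Phi_\theta(y(u))/\lambda_\theta\equiv1$. Setting $u=0$ shows that the coefficients of $\Phi_\theta/\lambda_\theta$ sum to one. They form a vector $\beta$ with $R_\beta\equiv0$, which uses at most one sensor of each type. This proves the fixed-size case.

For the variable-size model, assume $K=q$. Let $\mathbf L$ and $\mathbf M$ be the matrices with rows $L_k$ and $M_k$. At the reference point, take $M_k=W_k$ and
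$$\mathbf L=B\mathbf M,\qquad B=\frac{2\cdot\mathbf 1\mathbf 1^\top-\mathrm{Id}}{2q-1}.$$
The matrix $B$ is stochastic, so all the distributions lie in $O$. Its principal minors of order $s$ equal $(-1)^{s-1}(2s-1)/(2q-1)^s$. For nearby $\theta$, the principal minors of $B=\mathbf L\mathbf M^{-1}$ keep these signs. Then (4) gives
$$0=\det\big(\mathrm{Id}-\operatorname{diag}(y)B\big)=1-\sum_{S\ne\emptyset}|\det B_{S,S}|\,y^S.$$
Setting $u=0$ shows that the weights sum to one, and $|S|\le q\le m$. Thus $I=0$. In both models, Lemma 1 gives the delay bound. ∎

## Appendix C: Proof of Theorem 2

Suppose that $R_\beta\equiv0$. Regard $L_k$ and $M_k$ as linear forms on $\mathbb R^q$. The ratios $y_k$ are homogeneous of degree zero, so the identity holds wherever the denominators are nonzero.

Choose $a$ with $\beta_a>0$ and $|a|$ maximal, and let $T$ be its support. Then $1\le|T|\le s$. By hypothesis, the forms $L_k$, $k\in T$, are independent, and none of the remaining $2K-|T|$ forms lies in their span. Hence they have a common zero $z$ at which none of the remaining forms vanishes.

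Choose vectors $z_k$ with $L_j(z_k)=\mathbf 1\{j=k\}$ for $j,k\in T$, and evaluate $R_\beta$ at $z+\sum_{k\in T}\xi_kz_k$. Each $y^b$ becomes $\prod_{k\in T}\xi_k^{-b_k}$ times a function analytic at $\xi=0$. It can contribute to the Laurent coefficient of $\prod_{k\in T}\xi_k^{-a_k}$ only if $b_k\ge a_k$ for all $k\in T$. If $\beta_b>0$, maximality then forces $b=a$. That coefficient is therefore
$$\beta_a\prod_{k\in T}M_k(z)^{a_k}\ne0,$$
a contradiction. The theorem follows from (3) and Lemma 1. ∎

## Appendix D: Proof of Lemma 2

The function $R_\beta\prod_kL_k^m$ is a polynomial of degree at most $n_0=mK$, and it has the same order as $R_\beta$. By (3), $I>0$ implies $d=d(\theta)\le n_0$, while $I=0$ implies $d=\infty$. Assume that $I>0$.

**Lower bound.** Substitute $u_x=e^{\mathrm i\omega_x}-1$ in (2), with $\|\omega\|_\infty\le n^{-1/2}$. Then $\operatorname{Re}L_k\ge1-1/(2n)$, so $|F|\ge1/2$ and
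$$\|P_\beta-P_0\|_1\ge|R_\beta|/2.$$
As a function of $\omega$, $R_\beta$ has a nonzero Taylor polynomial of degree at most $d$. By compactness, its largest coefficient in absolute value is bounded below uniformly in $\beta$. By rescaling and equivalence of norms on polynomials, its maximum modulus on the cube is at least $c'n^{-d/2}$.

The Taylor remainder is $O(n^{-(d+1)/2})$, uniformly in $\beta$. Pinsker's inequality gives $I\ge cn^{-d}$ for large $n$. The finitely many remaining choices of $(n_k)$ are covered by decreasing $c$.

**Upper bound.** Choose $\beta$ with $\operatorname{ord}R_\beta=d$. Confine the anomaly to $n_0$ fixed sensors, $m$ of each type. Let $Q_\beta$ and $Q_0$ be the distributions of their samples in uniformly random order.

By (2), the histograms of these sensors have equal moments of order less than $d$ under $Q_\beta$ and $Q_0$. A marginal probability on $l$ coordinates is the expectation of a polynomial of degree $l$ in the histogram. Hence $Q_\beta$ and $Q_0$ have the same marginals on fewer than $d$ coordinates.

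Let $\eta=\min_{k,x}p_{0,k}(x)$. Each other sensor can be simulated by drawing a uniform symbol with probability $\eta$, and using a residual distribution otherwise. Reveal which sensors used the residual distribution, together with their samples. This cannot decrease the divergence, and the revealed information has the same distribution in both regimes. There remain $n'=n_0+j$ samples, where $j\sim\mathcal B(n-n_0,\eta)$.

Given $n'$, put these samples in random order. Their density relative to the uniform distribution is
$$\binom{n'}{n_0}^{-1}\sum_{|A|=n_0}q^{n_0}Q(x_A),\qquad Q\in\{Q_\beta,Q_0\}.$$
For $Q_0$, this density is at least $(q\eta)^{n_0}$. Put $\psi=q^{n_0}(Q_\beta-Q_0)$. Since $\mathrm{KL}\le\chi^2$, the conditional divergence is at most
$$(q\eta)^{-n_0}\binom{n'}{n_0}^{-2}\sum_{A,A'}\mathbb E[\psi(X_A)\psi(X_{A'})],$$
where the $X_i$ are independent and uniform.

By equality of the marginals, all terms with $|A\cap A'|<d$ vanish. The other terms are bounded, and they make up a fraction $O((n')^{-d})$ of the pairs. Finally, a Chernoff bound for $j$ gives $\mathbb E[(n')^{-d}]=O(n^{-d})$. ∎

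## Appendix E: Proof of Theorem 5

Put $g_k=y_k-1=(M_k-L_k)/L_k$. Write $f_{\le D}$ for the Taylor polynomial of $f$ at $0$ of total degree at most $D$.

The coefficients of $(g^a)_{\le D}$ are polynomials in $\theta$. In rank computations we may therefore let $\theta$ range over all of $\mathbb R^{2rK}$. A property is called *generic* if it holds outside the zero set of a nonzero polynomial. A lower bound on rank that holds at one parameter holds generically.

Fix $1\le t\le m\le r$, and consider $t$ groups of $H$ types each. A *full monomial* is a product $g_{k_1}^{a_1}\cdots g_{k_t}^{a_t}$, with $k_i$ in group $i$ and $1\le a_i\le m$. Let $C_0=2r(2r^2)^{r-1}$.

**Lemma 3.** *For a positive integer $h$, put $J=C_0h^t$, $H=C_0h^r$ and $D=tmJ$. Generically, the linear relations among the degree-$D$ truncations of the full monomials form a space of dimension at most $H^t/2$.*

*Proof.* It suffices to exhibit one parameter. Write $u=(v,w)\in\mathbb R^t\times\mathbb R^{r-t}$. Index group $i$ by the pairs $(s,j)\in\{1,\dots,h\}^{r-t}\times\{1,\dots,J\}$, and set
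$$g_{i,s,j}=\frac{z_{i,s}}{1-jz_{i,s}},\qquad z_{i,s}=v_i+\langle s,w\rangle.$$

The $mJ$ univariate functions $(z/(1-jz))^a$, with $1\le j\le J$ and $1\le a\le m$, are linearly independent, as their poles show. A nonzero combination has a numerator of degree at most $mJ$ over the denominator $\prod_j(1-jz)^m$. Their truncations at degree $mJ$ are therefore independent as well.

Fix $\mathbf s=(s_1,\dots,s_t)$. The linear forms $z_{1,s_1},\dots,z_{t,s_t}$ are independent. Taking tensor products, the full monomials with this $\mathbf s$ have independent truncations at degree $D$. A relation among all the full monomials is thus determined by polynomials $f_{\mathbf s}$, of degree at most $D$, such that
$$\sum_{\mathbf s}f_{\mathbf s}(z_{1,s_1},\dots,z_{t,s_t})=0.\tag{8}$$

For $l\le r-t$ and $\sigma\in\{1,\dots,h\}^t$, define
$$\partial_{l,\sigma}=\frac{\partial}{\partial w_l}-\sum_{i=1}^t\sigma_i\frac{\partial}{\partial v_i}.$$
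On the term $\mathbf s$ of (8), this operator acts as $\sum_i(s_i(l)-\sigma_i)\,\partial/\partial z_i$. Put $\mathbf s(l)=(s_1(l),\dots,s_t(l))$, and let
$$\mathcal D_{\mathbf s}=\prod_{l\le r-t}\ \prod_{\sigma\ne\mathbf s(l)}\partial_{l,\sigma}.$$
This operator annihilates every term $\mathbf s'\ne\mathbf s$. On $f_{\mathbf s}$, it acts as a nonzero homogeneous constant-coefficient operator of order $e=(r-t)(h^t-1)\le D$. By (8), $f_{\mathbf s}$ lies in the kernel of that operator.

Such an operator maps the polynomials of degree at most $D$ onto those of degree at most $D-e$. Indeed, under the pairing $\langle f,\tilde f\rangle=(f(\partial)\tilde f)(0)$, its adjoint is multiplication by a nonzero form, which is injective. Its kernel therefore has dimension at most $e(D+1)^{t-1}$. Summing over $\mathbf s$, the space of relations has dimension at most
$$h^{t(r-t)}\cdot rh^t(2tmJ)^{t-1}=\frac{r(2tm)^{t-1}}{C_0}H^t\le\frac{H^t}2.\qquad∎$$

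**Lemma 4.** *There is $C$, depending only on $q$, such that for every integer $D\ge CK^{m/r}$, the polynomials $(g^a)_{\le D}$, with $a\in\mathbb Z_{\ge0}^K$ and $|a|\le m$, are generically linearly independent.*

*Proof.* Suppose that generic independence fails for some $D$. Then there is a dependence over the field of rational functions of $\theta$. Clearing denominators gives an identity
$$\sum_{|a|\le m}c_a(\theta)(g^a)_{\le D}=0,\tag{9}$$
with polynomial coefficients that are not all zero. Evaluation at $u=0$ shows that $c_0=0$. Let $t\ge1$ be the largest support size of an $a$ with $c_a\not\equiv0$. Relabel the types so that $\{1,\dots,t\}$ is such a support.

Build a larger generic network from $K-t$ *core* types and $t$ groups of $H=C_0h^r\ge K$ types. For each choice of one type from every group, apply (9) to these $t$ types together with the core. This produces $H^t$ relations.

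Each relation contains a nonzero combination of the full monomials on its own $t$-tuple. Different tuples have disjoint sets of full monomials. By maximality of $t$, every other monomial that occurs involves $i\le t-1$ group types and at most $t-i$ core types. The number of these other monomials is at most
$$\sum_{i<t}\binom tiH^i(K+1)^{t-i}m^t\le C_1KH^{t-1},\qquad C_1=r(4r)^r.$$
Eliminating them leaves at least $H^t-C_1KH^{t-1}$ independent relations among the truncated full monomials.

Take the least $h$ for which $H>2C_1K$. There are then more than $H^t/2$ independent relations, and they remain relations at any lower truncation degree. By Lemma 3,
$$D<tmC_0h^t\le CK^{m/r}$$
for a constant $C$ depending only on $q$. ∎

Every $R_\beta=\sum_a\beta_a(1+g)^a-1$ is a nonzero formal polynomial of degree at most $m$ in $g_1,\dots,g_K$. For generic $\theta$, Lemma 4 therefore gives $\operatorname{ord}R_\beta\le\lceil CK^{m/r}\rceil$ for all $\beta$ simultaneously. This proves Theorem 5. ∎

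## Appendix F: Proof of Theorem 4

**Lemma 5.** *There is $c>0$, depending only on $q$, with the following property. Let $K\ge m$ and $D'=\lfloor cK^{m/r}\rfloor$. Generically, the polynomials $(y^S)_{\le D'}$, with $|S|=m$, span all polynomials of degree at most $D'$.*

*Proof.* Fix a parameter for which Lemma 4 holds with $D=\lceil CK^{m/r}\rceil$. Let $\mathbf y(u)=(y^S(u))_{|S|=m}$. The entries are linearly independent formal polynomials in $g$. Hence the vectors $\partial^\alpha\mathbf y(0)$, with $|\alpha|\le D$, have rank $\binom Km$.

Order the multi-indices $\alpha\in\mathbb Z_{\ge0}^r$ by total degree and then lexicographically. Call $\alpha$ a *pivot* if $\partial^\alpha\mathbf y$ is not a combination of earlier derivatives over the field $\mathbb R(u)$. There are $\binom Km$ pivots, all of degree at most $D$. Differentiating a dependence shows that if $\alpha$ is not a pivot, then neither is $\alpha+e_i$. The pivots are therefore closed downward in the coordinatewise order.

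At most $rD'(D+1)^{r-1}$ multi-indices of degree at most $D$ have a coordinate less than $D'$. For sufficiently small $c$, this number is less than $(K/m)^m\le\binom Km$. Some pivot then has all its coordinates at least $D'$, and so every $\alpha$ with $|\alpha|\le D'$ is a pivot.

Consequently, the vectors $\partial^\alpha\mathbf y(u_0)$, with $|\alpha|\le D'$, are independent at some real point $u_0$ where no $L_k$ or $M_k$ vanishes. The affine functions
$$L_k(u_0+u)/L_k(u_0),\qquad M_k(u_0+u)/M_k(u_0)$$
define another parameter in $\mathbb R^{2rK}$. Its products $y^S$ are nonzero multiples of $y^S(u_0+u)$. The spanning property holds at this parameter, and therefore holds generically. ∎

We now prove Theorem 4. Since $d(\theta)\ge1$, the case $K<qm$ is covered by decreasing $c_q$. Otherwise, form $K'=\lfloor K/q\rfloor\ge m$ cells of $q$ types, and ignore any remaining types. Put $D'=\lfloor c(K')^{m/r}\rfloor$.

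Take $W_1,\dots,W_q$ and $\Sigma$ as in Appendix B. Choose $L_b,M'_b\in\Sigma$, for $b\le K'$, so that the pairs $(L_b,M'_b)$ have the spanning property of Lemma 5. Define $\theta^0$ by (7). At $Y=y(u)$, we have $[W]_b=W/L_b$.

Consider the following linear system in unknowns $\beta_S$, indexed by the transversal sets of size $m$:
$$\sum_S\beta_S\,(y^S)_{\le D'}=1.\tag{10}$$
Each $M'_b/L_b$ is a linear combination of the $y_k$ in cell $b$. By Lemma 5, the system therefore has full row rank at $\theta^0$.

For distinct cells $b_1,\dots,b_m$, with indices modulo $m$,
$$\prod_i[L_{b_{i+1}}]_{b_i}\Big|_{Y=y(u)}=\prod_i\frac{L_{b_{i+1}}}{L_{b_i}}=1.$$
Averaging these identities gives a solution of (10) at $\theta^0$ with every $\beta_S>0$. By (5), a positive solution exists for every nearby $\theta$.

The constant term of (10) gives $\sum_S\beta_S=1$, and the remaining terms give $\operatorname{ord}R_\beta>D'$. Hence
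$$d(\theta)>c\lfloor K/q\rfloor^{m/r}\ge \frac{c}{2q}K^{m/r}$$
on a neighborhood of $\theta^0$. ∎
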